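# How Narrow Can Localized Spatial Conformal Intervals Be? Sharp Rates for Ranked Neighbor Residuals of Smooth Planar Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Localized Spatial Conformal Prediction (LSCP), due to Jiang and Xie, builds an interval at a new site from conditional quantiles given the residuals of its $k$ nearest neighbors. These features omit the positions of the neighbors. We determine the cost of that omission for $n$ uniform sites in the unit square and a Gaussian residual field with Matérn smoothness $\kappa>1$ and no nugget. Even when the law of the field is known, the narrowest valid interval that is a function of the distance-ranked residuals has width of exact order
$$\max\{n^{-1/2}k^{-3/5},\;n^{-11\kappa/(10\kappa+12)}\}.$$
Adding the distances changes this to $\max\{n^{-1/2}k^{-3/2},\,n^{-2\kappa/(\kappa+3)}\}$. Both widths exceed the Kriging order $n^{-\kappa/2}$ by a power of $n$. The lower bound for ranks hides a shift of the field by moving the sites without changing their order. Explicit predictors attain both rates, and split conformal calibration gives them finite-sample marginal coverage.

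## 1 Introduction

A spatial prediction interval is useful when it is both valid and narrow. Conformal prediction supplies validity whenever the sites are sampled independently from one distribution (Vovk et al., 2005; Mao et al., 2024). The width depends on how well a method exploits nearby observations.

Jiang and Xie (2024) proposed LSCP for this purpose. It applies quantile regression to the residual at a site, with the residuals at the $k$ nearest sites as features. They give a coverage bound and report narrower intervals than competing methods. Their theory does not address width, so it leaves open how much a better quantile regression or a larger neighborhood could gain.

The same features were used earlier for time series (Xu and Xie, 2023), where the $i$th most recent residual has a known position. In the plane, the $i$th nearest neighbor lies at a random distance in an unknown direction. We show that this difference changes the attainable rate. Our results concern uniform sites in the unit square and Gaussian residual fields with Matérn smoothness $\kappa>1$ and no nugget.

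- *Lower bound.* No valid prediction set computed from the $k$ ranked residuals has length of smaller order than $n^{-1/2}k^{-3/5}$, and no choice of $k$ improves on $n^{-11\kappa/(10\kappa+12)}$. This covers the exact conditional quantiles that LSCP targets, and any regression trained on independent data.
- *Matching predictor.* An explicit predictor attains these rates with no logarithmic loss.
- *The value of distances.* We also find the sharp rate when the distances are added to the features. For every $\kappa>1$, ranks, distances and coordinates give three different exponents.

### 1.1 Literature

*Conformal prediction for dependent and spatial data.* Guan (2023) and Mao et al. (2024) localize calibration with kernel weights. Conrad et al. (2026) give finite-sample coverage and length bounds for randomly localized calibration, and Barber and Pananjady (2025) give sharp coverage bounds for mixing time series. The closest result on spatial width is that of Sen and Saha (2026), who attain the oracle width using the coordinates and a correct covariance model. We know of no earlier lower bound for the features used by LSCP.

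*Interpolation and nearest neighbors.* Rates for noiseless prediction from known locations are well understood (Stein, 1999; Bauer et al., 2017). Responses ranked by distance have been studied in noisy models, for example by Samworth (2012) and Bugni et al. (2026). Okuno and Shimodaira (2020) extrapolate nearest-neighbor estimates to radius zero, an idea that our predictor shares.

*Boundary estimation.* A density with an inverse square-root singularity can be located at rate $k^{-2}$ from $k$ observations (Ibragimov and Has'minskii, 1981). Our result for known distances adapts this fact and the polynomial frontier estimators of Hall et al. (1998); see also Hall and Van Keilegom (2009). Bias-corrected convex hulls appear in Gijbels et al. (1999). The new difficulty with ranks is that the frontier is perturbed by an unobserved random walk. Our lower bound uses integration by parts on Poisson configurations (Albeverio et al., 1998). Configuration-dependent shifts that respect a hard constraint were used for a different purpose by Richthammer (2007).

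## 2 Problem setup

Let $Y(s)=f(X(s))+\varepsilon(s)$ be observed at $s_1,\dots,s_n\in[0,1]^2$. We give the method the true mean, $\hat f=f$, so its task is to predict $\varepsilon(s_0)$ at a test site $s_0$. Unless stated otherwise, $s_0$ is a fixed interior point.

Let $R_1<\dots<R_n$ be the distances from $s_0$ to the sites, and let $Y_1,\dots,Y_n$ be the residuals in the same order. We compare the features
$$\tilde X^{\rm rank}_k=(Y_1,\dots,Y_k),\qquad \tilde X^{\rm dist}_k=\big((R_1,Y_1),\dots,(R_k,Y_k)\big).$$
Jiang and Xie do not prescribe an order for their feature vector. Listing the neighbors by sample index or by value gives no more information than $\tilde X_k^{\rm rank}$, so our lower bound covers those choices too.

A *prediction set based on the features* is a jointly measurable set $C_n\subset\mathbb R$ determined by the features and by randomness independent of the field and the sites. It may depend on the law of the field. We write $|C_n|$ for its Lebesgue measure, and call it *valid* if $\mathbb P(\varepsilon(s_0)\in C_n)\ge1-\alpha$, where $\alpha\in(0,1)$ is fixed.

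The two cases are treated together by setting
$$p=\begin{cases}3/5&\text{for ranks},\\ 3/2&\text{for distances},\end{cases}\qquad k_n=n^{\frac{\kappa-1}{\kappa+2p}},\qquad w_n(k)=n^{-1/2}\min(k,k_n)^{-p}.$$

## 3 Method

### 3.1 Background: LSCP

LSCP estimates the conditional quantile function $Q_n$ of $\varepsilon(s_0)$ given the neighboring residuals. It reports the shortest of the intervals $[\widehat Q_n(\beta),\widehat Q_n(1-\alpha+\beta)]$, $0\le\beta\le\alpha$. We call its target the *oracle interval*: a shortest interval with conditional probability at least $1-\alpha$ given the features.

### 3.2 Proposed method: envelope extrapolation

We first give a heuristic for the exponent. Near $s_0$ a smooth field is almost linear. After rescaling the disc that holds $K$ neighbors, $Y_i$ is close to $\varepsilon(s_0)+\sqrt{x_i}\cos\theta_i$, with $x_i\approx i/K$ and $\theta_i$ uniform. The plot of $Y_i$ against $i$ therefore has two envelopes that meet at $\varepsilon(s_0)$.

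A block of $m$ consecutive ranks locates each envelope to within $m^{-2}$. Inside the block, the hidden radii wander by $\sqrt m/K$. These errors balance at $m=K^{2/5}$. Averaging $K^{3/5}$ blocks gives error $K^{-11/10}$, which is $n^{-1/2}K^{-3/5}$ in the original units.

For $y=(y_j)_{|j|\le m}$, the height of the upper convex hull at the center is
$$\mathcal H(y)=\min\{a:\ a+cj\ge y_j\text{ for all }j,\text{ for some }c\}=\max_\pi\sum_j\pi_jy_j,$$
where $\pi$ ranges over probability vectors with $\sum_j j\pi_j=0$. Let $W$ be a two-sided random walk with $W_0=0$ and increments distributed as $\mathrm{Exp}(1)-1$. Let $U_j$ be i.i.d. uniform on $[0,1]$ and independent of $W$. Define the known function
$$\mathrm{bias}(a,c)=\mathbb E\,\mathcal H\big((aW_j/K-cU_j^2)_{|j|\le m}\big).$$

**Algorithm 1 (prediction from ranked residuals).** Set $K=\lfloor\min(k,k_n)/3\rfloor$, $m=\lfloor K^{2/5}\rfloor$ and $J=\lceil2\kappa\rceil$.

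1. Cut the ranks in $(K,2K]$ into $B$ blocks of length $2m+1$, discarding any remainder. Block $b$ has center $i_b$ and values $Y^{(b)}$. Put $\bar x_b=i_b/K$.
2. Let $\tilde Q_+(x,u)$ and $\tilde Q_-(x,u)$ be the empirical upper and lower $\sqrt u$-quantiles of $\{Y_i:Kx<i\le Kx+K^{2/3}\}$. Put
$$\hat a_b^\pm=\pm\tilde\partial_x\tilde Q_\pm(\bar x_b,0),\qquad \hat c_b^\pm=\mp\tilde\partial_u\tilde Q_\pm(\bar x_b,0).$$
Here $\tilde\partial$ is the 11-point forward difference formula with step $K^{-1/33}/40$, exact for polynomials of degree 10.
3. Compute $Z_b^\pm=\pm\{\mathcal H(\pm Y^{(b)})-\mathrm{bias}(\hat a_b^\pm,\hat c_b^\pm)\}$.
4. Regress $S_b=(Z_b^++Z_b^-)/2$ on $1,D_b,\dots,D_b^J$ by least squares, where $D_b=(Z_b^+-Z_b^-)/2$. Return the intercept.

When distances are available, define $K$ and $J$ in the same way and put $x_i=\pi nR_i^2/K$. Among polynomials $P$ of degree at most $J$ satisfying $P(\sqrt{x_i})\ge Y_i$ for all $i\le3K$ with $x_i\in[1,2]$, minimize $\int_1^{\sqrt2}P$. Return $P(0)$.

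In both cases, the predictor $T_n$ is the returned value clipped to the range of $Y_1,\dots,Y_{3K}$. If a step is undefined, set $T_n=Y_1$. These predictors serve to establish the rates and are not tuned for small samples.

### 3.3 Comparison with related methods

Quantiles of raw residuals weighted by a distance kernel are functions of $\tilde X^{\rm dist}_k$, so the second row of Table 1 limits them. Methods that use Kriging scores, as in Mao et al. (2024) and Sen and Saha (2026), use coordinates and are not subject to our bounds.

**Table 1.** Exponent $a$ in the width $n^{-a}$, for the best $k$. The first two rows are sharp. The last is the classical upper bound, recalled in Appendix A.1.

| Information about the neighbors | General $\kappa>1$ | $\kappa=3/2$ | $\kappa=5/2$ | $\kappa\to\infty$ |
|---|---|---|---|---|
| Ranked residuals (LSCP) | $11\kappa/(10\kappa+12)$ | $11/18$ | $55/74$ | $11/10$ |
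| Residuals and distances | $2\kappa/(\kappa+3)$ | $2/3$ | $10/11$ | $2$ |
| Residuals and coordinates | $\kappa/2$ | $3/4$ | $5/4$ | $\infty$ |

## 4 Theoretical results

### 4.1 Setting

For $1\le K\lesssim k_n$, put $r=\sqrt{K/(\pi n)}$ and $\tau=r^{\kappa-1}$. The disc of radius $r$ about $s_0$ contains $K$ sites on average. By the definition of $k_n$, we have $r\to0$ and
$$\tau\lesssim K^{-p-1/2},\qquad\text{with }\ \tau\asymp K^{-p-1/2}\ \text{ when }K\asymp k_n.\tag{1}$$
We rescale this disc to the unit disc and write its points as $z=\sqrt x\,(\cos\theta,\sin\theta)$.

### 4.2 Preliminary

*Poisson approximation.* The total variation distance between $\mathrm{Bin}(n,q)$ and $\mathrm{Poi}(nq)$ is at most $q$. Hence the sites within distance $2r$ of $s_0$ can be replaced by a Poisson process at a cost $o(1)$. In that process the numbers $Kx_1<Kx_2<\cdots$ are partial sums of standard exponentials, and the angles are independent and uniform.

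*Local experiments.* Take a homogeneous Poisson process on the unit disc with mean count $K$. For a function $F$, let $\mathcal L^{\rm rank}(F)$ be the law of the list of values of $F$ at the points, ordered by radius. Let $\mathcal L^{\rm dist}(F)$ be the joint law of that list and the radii.

*Regular functions.* Call $F$ *regular* if it is $C^2$ on the unit disc with $|\nabla F-(1,0)|\le1/100$ and $\|\nabla^2F\|\le1/100$. On each circle $|z|^2=x$, a regular function has exactly two critical points, which we call *poles*. If $d(\theta)$ is the angular distance to the nearer pole, then
$$|\partial_\theta F|\asymp\sqrt x\,d(\theta).\tag{2}$$
This holds because the first two angular derivatives of $F/\sqrt x$ are within $1/50$ of those of $\cos\theta$.

### 4.3 Assumptions

**Assumption 4.1 (Design).** The sites $s_1,\dots,s_n$ are i.i.d. uniform on $[0,1]^2$ and independent of $\varepsilon$.

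This is the design in the simulations of Jiang and Xie. Their coverage theorem concerns a different regime, in which the sites spread out as $n$ grows.

**Assumption 4.2 (Smooth residual field).** The field $\varepsilon$ is centered, stationary, Gaussian and continuous. Its spectral density satisfies $S(\xi)\asymp(1+|\xi|^2)^{-\kappa-1}$ for some $\kappa>1$.

This includes every Matérn field of smoothness $\kappa>1$. It excludes a nugget, which would keep all widths bounded away from zero. It also excludes $\kappa<1$, such as the value $0.7$ in their simulations. In that range $Y_1$ alone has error $O_P(n^{-\kappa/2})$.

### 4.4 Width guarantee

The first lemma reduces the field to a nearly linear polynomial.

**Lemma 4.3 (Local expansion).** Under Assumption 4.2, as $r\to0$, there are a random rotation $O$, a number $v>0$ and a polynomial $G(z)=z_1+\sum_{2\le|j|\le\lfloor\kappa\rfloor}c_jz^j$, all determined by the field, such that
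$$\varepsilon(s_0+rOz)=\varepsilon(s_0)+vr\{g(z)+e(z)\},\qquad g(z)=G(\sqrt r z)/\sqrt r.$$
Here $v\to|\nabla\varepsilon(s_0)|>0$ and $c_j\to0$ in probability, and $\|e\|_{C^1(|z|\le2)}=O_P(\tau)$.

The next two lemmas bound how well a perturbation can be detected with and without the radii.

**Lemma 4.4 (Known radii).** Let $F$ be regular and $0<x_0\le1$. Let $e$ be measurable, zero for $|z|^2>x_0$, and $C^1$ along each circle about the origin. Suppose $|e|\le\eta^2$ and its tangential derivative is at most $\eta$ in absolute value. Then
$$\mathrm{TV}\big(\mathcal L^{\rm dist}(F),\mathcal L^{\rm dist}(F+e)\big)^2\le CK\eta\,x_0^{3/4}.$$

**Lemma 4.5 (Hidden radii).** Let $\psi\in C^2[0,1]$ with $|\psi|\le1$. There are $\lambda_0,C>0$, depending only on $\psi$, such that for every regular $F$, every $K\ge64$ and every $0\le\lambda\le\lambda_0$,
$$\mathrm{TV}\Big(\mathcal L^{\rm rank}(F),\ \mathcal L^{\rm rank}\big(F+\lambda K^{-11/10}\psi(|z|^2)\big)\Big)\le C\lambda^{1/4}.$$

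The main results hold for either feature vector and any sequence $1\le k=k(n)\le n$.

**Theorem 4.6 (Lower bound).** Under Assumptions 4.1 and 4.2, for every $\delta>0$ there is $c>0$ such that all prediction sets based on the features satisfy
$$\limsup_{n\to\infty}\ \mathbb P\big(\varepsilon(s_0)\in C_n,\ |C_n|\le c\,w_n(k)\big)\le\delta.$$
In particular, valid sets have $\mathbb E|C_n|\gtrsim w_n(k)$ for large $n$. With $w_n(n)$ in place of $w_n(k)$, the bound persists if $C_n$ may also use all site locations and the entire field outside the disc of radius $\sqrt{k_n/(\pi n)}$ about $s_0$.

The last statement covers regressions trained on the same field outside a shrinking buffer.

**Theorem 4.7 (Upper bound).** Under Assumptions 4.1 and 4.2, the predictors of Section 3.2, which use $\kappa$, satisfy $T_n-\varepsilon(s_0)=O_P(w_n(k))$.

**Corollary 4.8 (Sharp width).** Under the same assumptions:

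(a) The oracle interval $C_n^*$ satisfies $|C_n^*|/w_n(k)=O_P(1)$ and $w_n(k)/|C_n^*|=O_P(1)$.

(b) Let $s_0$ be an independent uniform site. Compute the predictor from half of the sample, and calibrate its absolute error on the other half by split conformal prediction. The resulting interval is valid for every $n$ and has width $O_P(w_n(k))$.

Theorem 4.6 does not cover an unrestricted learner fitted to all the calibration pairs. Those pairs reveal a neighbor graph, from which positions can be estimated (Arias-Castro, 2017). Fitted LSCP, however, reports weighted quantiles of observed residuals, and an elementary bound applies to it directly.

**Proposition 4.9 (Fitted weights).** Under Assumptions 4.1 and 4.2, let $\omega_i$ be arbitrary data-dependent probability weights bounded by a deterministic $M_n$. Let $C_n$ be an interval with $\sum_i\omega_i\mathbf 1\{\varepsilon(s_i)\in C_n\}\ge1-\alpha$. Then for every $w>0$,
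$$\mathbb P(\varepsilon(s_0)\in C_n,\ |C_n|\le w)\le CnM_nw/(1-\alpha).$$

Jiang and Xie assume $M_n=o(n^{-(1+\gamma)/2})$ for some $\gamma>0$. In our setting, a valid interval with such weights has expected width of larger order than $n^{-(1-\gamma)/2}$, which already exceeds $w_n(1)$.

## 5 Conclusion

For smooth planar Gaussian fields without a nugget, the features of LSCP set a limit that exact quantile regression cannot pass. More neighbors help at the rate $k^{-3/5}$ until $k$ reaches $n^{5(\kappa-1)/(5\kappa+6)}$. The resulting exponent stays below $11/10$ for every $\kappa>1$, while the Kriging exponent grows without bound. Adding distances recovers part of the loss, and adding coordinates recovers the Kriging order. Higher dimensions and nonuniform designs are not treated here.

## A Proofs

Notation introduced within a proof is local to it. Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $(-2,2)$. Since $\chi$ and $1-\chi$ are nonnegative with bounded second derivatives, $\chi'^2\lesssim\min(\chi,1-\chi)$.

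### A.1 Proof of Lemma 4.3

Split the spectral representation at $|\xi|=1/r$, giving $\varepsilon=\varepsilon_{\rm lo}+\varepsilon_{\rm hi}$. View both parts as functions of $z=(s-s_0)/r$.

The high part and its gradient have variance $O(r^{2\kappa})$. For $0<\gamma<\min(1,\kappa-1)$, an increment of its gradient has variance at most
$$C|z-z'|^{2\gamma}\int_{|\xi|>1/r}(r|\xi|)^{2+2\gamma}S(\xi)\,d\xi\lesssim r^{2\kappa}|z-z'|^{2\gamma}.$$
By Dudley's bound, its $C^1$ norm on $|z|\le2$ is $O_P(r^\kappa)$.

A derivative of order $j$ of the low part has variance at most $\int_{|\xi|\le1/r}(r|\xi|)^{2j}S(\xi)\,d\xi$. This is $O(r^{2\kappa})$ for $j>\kappa$ and $O(r^{2j}\log(1/r))$ for $j\le\kappa$. By Sobolev's inequality, the remainder after the Taylor polynomial of degree $\lfloor\kappa\rfloor$ has $C^1$ norm $O_P(r^\kappa)$.

Let $v=|\nabla_s\varepsilon_{\rm lo}(s_0)|$, and let $O$ align the first axis with this gradient. The gradient converges in $L^2$ to the nondegenerate Gaussian vector $\nabla\varepsilon(s_0)$. Let $g$ be the rotated Taylor polynomial, without its constant term and divided by $vr$. Then $c_j=O_P\big(r^{(|j|-1)/2}\sqrt{\log(1/r)}\big)$, and the remainder $e$ is $O_P(r^{\kappa-1})$ in $C^1$. ∎

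The last row of Table 1 follows by taking $r$ to be a large multiple of $n^{-1/2}$. Interpolate the nearest $\binom{\lfloor\kappa\rfloor+2}{2}$ observations by a polynomial of degree $\lfloor\kappa\rfloor$. Their rescaled positions converge in law to an almost surely unisolvent set, so the error at $s_0$ is $O_P(n^{-\kappa/2})$.

### A.2 Proof of Lemma 4.4

Fix a circle $|z|^2=x\le x_0$. Let $\varphi(\theta)$ and $E(\theta)$ be the restrictions of $F/\sqrt x$ and $e/\sqrt x$ to it. With $\eta_x=\eta x^{-1/4}$, we have $|E|\le\eta_x^2$ and $|E'|\le\eta_x$. We claim that, for uniform $\theta$, the laws of $\varphi$ and $\varphi+E$ have Hellinger affinity at least $1-C\eta_x$. We may assume that $\eta_x$ is small.

Let $\Omega=\{d\ge C_0\eta_x\}$ with $C_0$ large. On the two arcs where $d\ge C_0\eta_x/2$, (2) shows that $(\varphi+E)'$ has the sign of $\varphi'$ and size $\asymp d$. Thus each $\theta\in\Omega$ has a unique $\theta^*$ on the same arc with $(\varphi+E)(\theta^*)=\varphi(\theta)$, and $|\theta^*-\theta|\lesssim\eta_x^2/d(\theta)$. This map is injective, with derivative
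$$\mathcal J(\theta)=\frac{\varphi'(\theta)}{(\varphi+E)'(\theta^*)}=1+O\big(\eta_x/d(\theta)\big).$$

The two laws dominate the images under $\varphi$ of $\mathbf 1_\Omega\,d\theta/2\pi$ and $\mathbf 1_\Omega\mathcal J\,d\theta/2\pi$, respectively. Their affinity is therefore at least
$$\frac1{2\pi}\int_\Omega\sqrt{\mathcal J}\ \ge\ \frac1{4\pi}\int_\Omega\big\{1+\mathcal J-(\mathcal J-1)^2\big\}\ \ge\ 1-C\eta_x.$$
Here $\Omega$ and its image each omit measure $O(\eta_x)$, and $\int_\Omega\eta_x^2/d^2\lesssim\eta_x$.

Given the radii, the values are independent, so the squared conditional total variation is at most $C\sum_{x_i\le x_0}\eta_{x_i}$. The mean of this bound is $CK\eta\int_0^{x_0}x^{-1/4}dx$. Jensen's inequality finishes the proof. ∎

### A.3 Proof of Lemma 4.5

First apply the perturbation only where $Kx\le32$. By Lemma 4.4 with $\eta^2=\lambda K^{-11/10}$, this costs $O(\lambda^{1/4})$ in total variation.

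On the rest of the disc, consider the path $F+t\psi$ for $0\le t\le\lambda K^{-11/10}$. Let $\Phi$ be a function of the ranked list with $|\Phi|\le1$. Suppose it is $C^1$ with bounded gradient for each list length, and zero for all but finitely many lengths. Such functions determine total variation, so it suffices to prove
$$\Big|\frac d{dt}\mathbb E_t\Phi\Big|\lesssim K^{11/10}.\tag{3}$$
We construct an order-preserving motion of the points that cancels the change in their values.

**Step 1: annuli.** Partition the range $[32,K]$ of $Kx$ into intervals $[N,N+m]$ with $N^{2/5}\le m\le3N^{2/5}$. In particular, $4\le m\le N$.

On one such annulus write $Kx=N+my$, and use coordinates $z=(y,\theta)$ with $0\le y\le1$. The intensity is $m\,dy\,d\theta/2\pi$. Regard $\psi$ as a function of $y$, and put
$$H=\sqrt{K/N}\,(F+t\psi),\qquad \nu=m/N\asymp m^{-3/2}.$$
For small $\lambda_0$, regularity and the chain rule give
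$$|H_\theta|+|H_{\theta\theta}|\lesssim1,\qquad |H_y|+|H_{y\theta}|+|H_{yy}|+|\psi_y|\lesssim\nu.$$
They also give $|H_y|\asymp\nu$ wherever $|H_\theta|\le1/2$, since $|\sin\theta|\le0.51$ there.

Set $\ell=(mH_\theta)^4$. As $\psi$ is radial, (2) implies for every $y$ and $s>0$ that
$$m\,|\{\theta:\ell\le s\}|\lesssim s^{1/4},\qquad m\int_{\ell\ge1}H_\theta^{-4}\,d\theta\lesssim m^4.\tag{4}$$

**Step 2: points near the poles.** Mark each point independently with probability $q=\chi(\ell)$. The marked and unmarked points form independent Poisson processes. The marked set $\mathcal M$ has bounded mean size, and its points satisfy $\ell\le2$ and $|H_\theta|\le1/2$. Unmarked points satisfy $\ell\ge1$.

Define $\rho$ by
$$10\rho=\min\Big\{1,\ \min_j(y_j+\ell_j),\ \min_j(1-y_j+\ell_j),\ \min_{i\ne j}(|y_i-y_j|+\ell_i+\ell_j)\Big\},$$
with all indices in $\mathcal M$. Let $s<1/10$. By (4), the mean number of single points that force $\rho\le s$ is $O(s^{5/4})$. The mean number of such pairs is $O(s^{3/2})$. The Mecke formula then gives $\mathbb E[(1+|\mathcal M|)^2\mathbf 1\{\rho\le s\}]\lesssim s^{5/4}$. Since $6/5<5/4$,
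$$\mathbb P(\rho\le s)\lesssim s^{5/4},\qquad \mathbb E\big[(1+|\mathcal M|)^2\rho^{-6/5}\big]\lesssim1.\tag{5}$$

**Step 3: the motion.** On $\{\ell\le2\}$ let $\sigma=-\psi/H_y$. This function and its first derivatives are $O(1/\nu)$. Define the radial velocity
$$u(y)=\sum_{j\in\mathcal M}\sigma(z_j)\,\chi(\ell_j/\rho)\,\chi\big((y-y_j)/\rho\big).$$
Only points with $\ell_j<2\rho$ contribute. Their $y$-coordinates are at least $6\rho$ apart and at least $8\rho$ from $\{0,1\}$. The summands therefore have disjoint supports, and
$$u(0)=u(1)=0,\qquad |u|\lesssim\nu^{-1},\qquad \int_0^1u'^2\lesssim\frac{|\mathcal M|}{\nu^2\rho}.\tag{6}$$
Moreover, $u(y_j)=\sigma(z_j)$ whenever $\ell_j\le\rho$.

Give every point, marked or not, the velocity $V_i=(u(y_i),a_i)$, where
$$a_i=-\frac{\psi(y_i)+u(y_i)H_y(z_i)}{H_\theta(z_i)}.$$
When $\ell_i\le\rho$ the numerator vanishes, and we set $a_i=0$. Then
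$$V_i\cdot\nabla H(z_i)=-\psi(y_i)\quad\text{for every }i.\tag{7}$$
We have $|a_i|\lesssim m\ell_i^{-1/4}$. On $\{\ell\le2\}$ we also have $|\ell_y|\lesssim m\nu\lesssim1$ and $|\ell_\theta|\lesssim m\ell^{3/4}$. Hence
$$|V_i\cdot\nabla\ell(z_i)|\lesssim m^2\quad\text{when }\ell_i\le2.\tag{8}$$

**Step 4: the divergence.** Let $q_i=q(z_i)$ for marked points and $q_i=1-q(z_i)$ for the others. Put
$$\Delta=\sum_i q_i^{-1}\operatorname{div}_{z_i}(q_iV_i)=\Delta_0+\Delta_1+\Delta_2.$$
Here $\Delta_0$ is the sum over unmarked points, and
$$\Delta_1=\sum_{j\in\mathcal M}\Big(\partial_{\theta_j}a_j+\frac{V_j\cdot\nabla q(z_j)}{q(z_j)}\Big),\qquad \Delta_2=\sum_{j\in\mathcal M}\partial_{y_j}[u(y_j)].$$
These derivatives include the dependence of $u$ and $\rho$ on $z_j$.

Given $\mathcal M$, the unmarked points follow a fixed vector field $V=(u,a)$. The integral of $\operatorname{div}((1-q)V)$ vanishes by (6), so $\Delta_0$ has conditional mean zero. On $\{\ell\ge1\}$ we have $|\partial_\theta a|\lesssim H_\theta^{-2}$. The Poisson variance formula, (8) and $\chi'^2\lesssim1-\chi$ give
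$$\mathbb E[\Delta_0^2\mid\mathcal M]\lesssim m\int u'^2+m\iint_{\ell\ge1}H_\theta^{-4}+m^5|\{\ell\le2\}|\lesssim m^4\big(1+|\mathcal M|/\rho\big).$$
The last step uses (4), (6) and $m\nu^{-2}\asymp m^4$.

For a marked point, almost everywhere,
$$|\partial_{y_j}\rho|\lesssim1,\qquad |\partial_{\theta_j}\rho|\lesssim m\ell_j^{3/4}\mathbf 1\{\ell_j\le10\rho\}.$$
Locally, at most one summand of $u(y_j)$ is nonzero. Differentiating it gives
$$|\partial_{y_j}[u(y_j)]|\lesssim\frac1{\nu\rho},\qquad |\partial_{\theta_j}[u(y_j)]|\lesssim\frac1\nu\Big(1+\frac{m\ell_j^{3/4}}{\rho}\mathbf 1\{\ell_j\le10\rho\}\Big).$$
The velocity $a_j$ vanishes when $\ell_j\le\rho$. When $\ell_j>\rho$,
$$|\partial_{\theta_j}a_j|\lesssim m^2\ell_j^{-1/2}+\frac{m^2\ell_j^{1/2}}\rho\mathbf 1\{\ell_j\le10\rho\}\lesssim m^2\rho^{-1/2}.$$
Finally, (8) and $\chi'^2\lesssim\chi$ give $|V_j\cdot\nabla q|/q\lesssim m^2q^{-1/2}$. The marked intensity is $qm\,dy\,d\theta/2\pi$, so $\sum_{\mathcal M}q^{-1/2}$ has bounded second moment by (4). Combining these estimates with (5),
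$$\mathbb E(\Delta_0+\Delta_1)^2\lesssim m^4,\qquad \mathbb E|\Delta_2|^{6/5}\lesssim\nu^{-6/5}.\tag{9}$$

**Step 5: integration by parts.** View $\Phi$ as a function of the point positions. By (7), this annulus contributes $-\sqrt{K/N}\sum_iV_i\cdot\nabla_{z_i}\Phi$ to $\partial_t\Phi$. We claim that
$$-\mathbb E\sum_iV_i\cdot\nabla_{z_i}\Phi=\mathbb E[\Phi\Delta].\tag{10}$$

Condition on all points outside the annulus and on the numbers of marked and unmarked points inside it. The positions then have density proportional to $\prod_iq_i$. For $s>0$, the vector field
$$\big(1-\chi(\rho/s)\big)\Big(\prod_iq_i\Big)(V_i)_i,$$
extended by zero where the density vanishes, is Lipschitz. Apply the divergence theorem on each region where the order of the $y_i$ is fixed; $\Phi$ is $C^1$ there.

There is no flux through $y_i\in\{0,1\}$, by (6). There is none through $y_i=y_j$, because both points have radial velocity $u(y_i)$. By (6) and (8), $|\sum_jV_j\cdot\nabla_{z_j}\rho|\lesssim m^2$. After averaging over the conditioning, the derivative of the cutoff therefore contributes at most $Cm^2s^{-1}\mathbb P(\rho\le2s)$. This tends to zero with $s$, by (5). Since $\Delta$ is integrable, (10) follows. The same argument with $\Phi=1$ gives $\mathbb E\Delta=0$.

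**Step 6: summation.** By (10),
$$\Big|\frac d{dt}\mathbb E_t\Phi\Big|\le\mathbb E\Big|\sum_{\rm annuli}\sqrt{K/N}\,\Delta\Big|.$$
The summands are independent and centered, so we may center $\Delta_0+\Delta_1$ and $\Delta_2$ separately. The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum X_i|^a\le2\sum\mathbb E|X_i|^a$ for independent centered variables and $1\le a\le2$. With (9), it bounds the right side by a constant times
$$\Big(\sum\frac KN\,N^{8/5}\Big)^{1/2}+\Big(\sum\Big(\frac KN\Big)^{3/5}N^{18/25}\Big)^{5/6}.$$
Each sum is comparable to an integral against $N^{-2/5}dN$ over $[32,K]$. The two terms are thus $O((K^{11/5})^{1/2})$ and $O((K^{33/25})^{5/6})$. Both are $O(K^{11/10})$, which proves (3). ∎

### A.4 Proof of Theorem 4.6

Let $A\ge64$, $v_0>0$ and $\lambda>0$ be constants chosen below. There are two cases.

- If $k\le k_n$, take $K=Ak$ and $R=1$.
- If $k>k_n$, or if the additional information is supplied, take $K=k_n$ and $R=r$.

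For $0\le\zeta\le\zeta_n:=\lambda rK^{-p-1/2}$, define
$$\Psi(s)=\zeta\,\chi(2|s-s_0|^2/R^2).$$
Note that $\zeta_n\ge\lambda\pi^{-1/2}A^{-p}w_n(k)$, with $w_n(n)$ in place of $w_n(k)$ in the second case. All bounds below are uniform in $\zeta$.

*Changing the field.* By scaling, the squared Cameron–Martin norm of $\Psi$ is at most $C\int|\widehat\Psi|^2/S\lesssim\zeta^2R^{-2\kappa}$. This is $o(1)$ in the first case and $O(\lambda^2)$ in the second, by (1). By Pinsker's inequality, the laws of $\varepsilon$ and $\varepsilon+\Psi$ are within $C\lambda+o(1)$ in total variation.

*Changing the sites.* Condition on the field, apply Lemma 4.3, and suppose $v\ge v_0$. In normalized units, adding $\Psi$ changes $g+e$ into $g+e+t\psi$, where
$$t=\zeta/(vr)\le(\lambda/v_0)K^{-p-1/2}.$$
For large $n$, $\psi=1$ in the first case and $\psi(x)=\chi(2x)$ in the second.

The function $e$ need not be $C^2$. Let $\bar e$ be its mollification at scale $\eta=\tau^{21/22}$. Since $\|e\|_{C^1}=o_P(\eta)$, with probability tending to one we have
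$$|e-\bar e|\le\eta^2,\qquad|\nabla(e-\bar e)|\le\eta$$
on the unit disc. Also $\|\bar e\|_{C^2}=o_P(1)$ there. So if $\lambda/v_0$ is small, both $F=g+\bar e$ and $F+t\psi$ are regular with probability tending to one.

By (1), $K\eta\lesssim\tau^{-10/11}\eta\to0$. Lemma 4.4 therefore lets us replace $e$ by $\bar e$ in both experiments at a cost $o(1)$. The experiments for $F$ and $F+t\psi$ are within $C(\lambda/v_0)^{1/4}$. For ranks this is Lemma 4.5, and for distances it is Lemma 4.4 with parameter $\sqrt t$.

In the first case, the local list determines the features unless it has fewer than $k$ entries. By Chebyshev's inequality, this has probability at most $2/A$. In the second case the two fields agree outside the disc. Given the length of the local list, the outside sites are independent of that list and have the same law under both fields. Including them does not increase total variation.

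*Conclusion.* Let $\mathcal D(\varepsilon)$ denote all information available to $C_n$. Compare
$$\big(\mathcal D(\varepsilon),\ \varepsilon(s_0)+\zeta\big),\qquad\big(\mathcal D(\varepsilon+\Psi),\ \varepsilon(s_0)+\zeta\big),\qquad\big(\mathcal D(\varepsilon),\ \varepsilon(s_0)\big).$$
The site argument and Poisson approximation compare the first pair with the second. The field argument compares the second with the third. The total distance is at most
$$\mathbb P(v<v_0)+2/A+C(\lambda/v_0)^{1/4}+C\lambda+o(1).$$
Choose $v_0$ and $A$, and then $\lambda$, to make this at most $\delta/2+o(1)$. Averaging over $\zeta\in[0,\zeta_n]$ gives
$$\mathbb P\big(\varepsilon(s_0)\in C_n,\ |C_n|\le\tfrac\delta2\zeta_n\big)\le\mathbb E\Big[\frac{|C_n|}{\zeta_n}\mathbf 1\{|C_n|\le\tfrac\delta2\zeta_n\}\Big]+\frac\delta2+o(1)\le\delta+o(1).$$
The bound on expected length follows by taking $\delta=(1-\alpha)/2$. ∎

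### A.5 Proof of Theorem 4.7

Along a subsequence on which $K$ is bounded, clipping and differentiability of the field give error $O_P(n^{-1/2})$. We may therefore assume $K\to\infty$.

Both predictors are equivariant under positive affine changes of the values. By Lemma 4.3 and Poisson approximation, we may condition on the field and work with $Y_i=g(z_i)+e(z_i)$, where $|c_j|\le1$. All estimates are uniform in these coefficients. It suffices to show that the returned value is $O_P(K^{-p-1/2})$, since multiplying by $vr$ gives the theorem. Clipping does not increase the error, because values of both signs occur with probability tending to one.

**Step 1: quantiles on a circle.** The function $A(y,\theta)=G(y\cos\theta,y\sin\theta)/y$ is analytic and equals $\cos\theta$ at $y=0$. For small $|y|$ it has exactly two critical points in $\theta$. An arc with midpoint $\phi$ and half-length $\omega=\pi\sqrt u$ is thus a superlevel or sublevel set when
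$$\omega^{-1}\{A(y,\phi+\omega)-A(y,\phi-\omega)\}=0.$$
The left side is even in $\omega$, hence analytic in $u$. At $y=0$ it equals $-2\sin\phi\,\sin\omega/\omega$.

For small $|y|$ and $u\in[0,1/4]$, the implicit function theorem gives analytic solutions $\phi$ near $0$ and near $\pi$. The corresponding levels
$$q_\pm(y,u)=\tfrac12\{A(y,\phi+\omega)+A(y,\phi-\omega)\}$$
are analytic in $(y,u)$, with derivative bounds uniform in $G$ by compactness. The upper and lower $\sqrt u$-quantiles of $g$ on the circle $|z|^2=x$ are
$$Q_\pm(x,u)=\sqrt x\,q_\pm(\sqrt{rx},u).$$
They converge to $\pm\sqrt x\cos(\pi\sqrt u)$ in every $C^j$ norm on $[1/2,4]\times[0,1/4]$.

Put $Q(x,U)=Q_+(x,U^2)$ for $U\le1/2$, and $Q(x,U)=Q_-(x,(1-U)^2)$ otherwise. The probability integral transform and (1) give, uniformly over $x_i\in[1/2,4]$,
$$Y_i=Q(x_i,U_i)+O_P(K^{-p-1/2}),\tag{11}$$
where the $U_i$ are i.i.d. uniform and independent of the radii.

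Let $M_\pm=Q_\pm(\cdot,0)$, $S=(M_++M_-)/2$ and $D=(M_+-M_-)/2$. Each of $\sqrt rM_+$, $\sqrt rS$ and $\sqrt rD$ is an analytic function of $y=\sqrt{rx}$ that vanishes at zero. The last has derivative $1$ there and can be inverted. Taylor expansion gives polynomials $P_1,P_2$ of degree at most $J$, with bounded coefficients and $P_1(0)=P_2(0)=0$, such that
$$M_+(x)=P_1(\sqrt x)+O(r^{J/2}),\qquad S(x)=P_2(D(x))+O(r^{J/2}).\tag{12}$$
Our choice of $J$ gives $r^{J/2}\le\tau$.

**Step 2: known distances.** Divide $[1,\sqrt2]$ into a fixed number $I$ of equal cells. Among the points with $\sqrt{x_i}$ in a given cell, the smallest $U_i$ is $O_P(1/K)$. By (11) and (12), there is $\gamma=O_P(K^{-2})$ such that $Y_i\le P_1(\sqrt{x_i})+\gamma$ for all points used, while $Y_i\ge P_1(\sqrt{x_i})-\gamma$ for some point in every cell.

Thus $P_1+\gamma$ is feasible. Let $P$ be any feasible polynomial with no larger integral, and put $E=P-P_1$. Then $\int E\le\gamma$, and $E\ge-\gamma$ somewhere in each cell. Equivalence of norms on polynomials gives $E\ge-\gamma-C\|E\|_\infty/I$ on $[1,\sqrt2]$. Hence
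$$\|E\|_\infty\lesssim\int|E|\lesssim\gamma+\|E\|_\infty/I.$$
For large $I$ this shows that the minimum is attained and that $|P(0)|=|E(0)|\lesssim\gamma$. This proves the distance case.

**Step 3: the pilot for ranks.** From now on $p=3/5$. Put $h=K^{-4/5}$ and $L=(\log K)^4$. In block $b$, let $W_j=K(x_{i_b+j}-x_{i_b})-j$. By Bernstein's inequality and union bounds, the following hold with probability tending to one:

- $|x_i-i/K|\le LK^{-1/2}$ for all $i\le3K$.
- $|W_j|/K\le hL$ throughout every block.
- In every block, each of the ranges $j\ge m/2$ and $j\le-m/2$ contains an index with $U^2\le hL$ and one with $(1-U)^2\le hL$.

The function $Q$ is Lipschitz, and monotone in $U$. Apply the Dvoretzky–Kiefer–Wolfowitz inequality to the $U_i$ in each of the $O(K)$ pilot windows. This gives
$$\sup_{[1,5/2]\times[0,1/4]}|\tilde Q_\pm-Q_\pm|=O_P(K^{-1/3}\log K).$$
Let $a_b^\pm=\pm\partial_xQ_\pm(\bar x_b,0)$ and $c_b^\pm=\mp\partial_uQ_\pm(\bar x_b,0)$. By Step 1, these lie in a fixed compact subset of $(0,\infty)$. The difference formula has truncation error $O(K^{-10/33})$ and amplifies input errors by $O(K^{1/33})$. Therefore
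$$\max_b\big(|\hat a_b^\pm-a_b^\pm|+|\hat c_b^\pm-c_b^\pm|\big)=O_P(K^{-10/33}\log K)=o_P(K^{-3/10}).\tag{13}$$

**Step 4: the hulls.** We treat the upper hull; the lower one is symmetric. The functional $\mathcal H$ is 1-Lipschitz in the supremum norm. Adding $a+cj$ to each $y_j$ adds $a$ to $\mathcal H(y)$.

For $i=i_b+j$, write $Q(x_i,U_i)=M_+(x_i)-\tilde c_iU_i^2$. By Step 1, $\tilde c_i$ is bounded below by a positive constant, and $\tilde c_i=c_b^++O(LK^{-1/2}+U_i^2)$. Expand $M_+$ about $x_{i_b}$. Since $(m/K)^2\le K^{-6/5}$,
$$Q(x_i,U_i)=M_+(x_{i_b})+M_+'(x_{i_b})\,j/K+y_j',\qquad y_j'=a_b^+W_j/K-\tilde c_iU_i^2+O(K^{-6/5}).$$
We compare $y'$ with $y_j=a_b^+W_j/K-c_b^+U_i^2$.

Let $\Lambda=ChL$ with $C$ large. Both vectors are at most $\Lambda$ everywhere, and at least $-\Lambda$ somewhere in each of the ranges $j\ge m/2$ and $j\le-m/2$. An optimal line for either vector therefore has intercept in $[-\Lambda,\Lambda]$ and slope at most $4\Lambda/m$ in absolute value. It is at least $-5\Lambda$ on the block, so raising all entries below $-5\Lambda$ to that level leaves $\mathcal H$ unchanged.

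At any index where $y_j$ or $y_j'$ exceeds $-5\Lambda$, we have $U_i^2\lesssim\Lambda$. It follows that
$$|\mathcal H(y)-\mathcal H(y')|\lesssim K^{-6/5}+\Lambda(LK^{-1/2}+\Lambda)\lesssim K^{-6/5}.\tag{14}$$

Next put
$$\Theta=\max_j|W_j|/K+\min_{j>0}U_{i_b+j}^2+\min_{j<0}U_{i_b+j}^2.$$
Then $\mathbb E\Theta^2\lesssim m/K^2+m^{-4}\lesssim h^2$. Let $(a,c)$ range over a compact subset of $(0,\infty)^2$. Testing with the vector $\pi$ supported on the two minimizing indices shows that
$$\big|\mathcal H\big((aW_j/K-cU_{i_b+j}^2)_j\big)\big|\lesssim\Theta.$$
Every maximizing $\pi$ thus has $\sum_j\pi_jU_{i_b+j}^2\lesssim\Theta$. So this hull is $O(\Theta)$-Lipschitz in $(a,c)$, and $\mathrm{bias}$ is $O(h)$-Lipschitz.

Set $\xi_b^+=\mathcal H(y)-\mathrm{bias}(a_b^+,c_b^+)$, and define $\xi_b^-$ symmetrically with the opposite sign. Since $hK^{-3/10}=K^{-11/10}$, equations (11), (13) and (14) give
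$$Z_b^\pm=M_\pm(x_{i_b})+\xi_b^\pm+O_P(K^{-11/10})\quad\text{uniformly in }b.\tag{15}$$
The pairs $(\xi_b^+,\xi_b^-)$ are centered. They are independent across blocks, because they use disjoint sets of exponential gaps and uniforms. Their variances are $O(h^2)$, and $\max_b|\xi_b^\pm|=O_P(hL)$.

**Step 5: extrapolation.** Put $d_b=D(\bar x_b)$. Then $\max_b|D_b-d_b|=O_P(LK^{-1/2})$. By (12) and (15), uniformly in $b$,
$$S_b=P_2(D_b)+\eta_b+O_P(K^{-11/10}),\qquad \eta_b=\frac{\xi_b^++\xi_b^-}2-P_2'(d_b)\frac{\xi_b^+-\xi_b^-}2.$$
The linearization error is $O_P(L^2hK^{-1/2})$ and is absorbed in the remainder.

The least squares intercept is $\sum_b\omega_bS_b$, with weights satisfying $\sum_b\omega_bP_2(D_b)=P_2(0)=0$. Let $\bar\omega_b$ be the deterministic weights obtained by using $d_b$ in place of $D_b$. We have $d_b-\sqrt{\bar x_b}\to0$ uniformly, and the $\bar x_b$ are equally spaced in $[1,2]$. The normalized Gram matrix therefore has a nonsingular limit. Consequently $|\bar\omega_b|\lesssim1/B$ and $\sum_b|\omega_b-\bar\omega_b|=O_P(LK^{-1/2})$.

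The intercept thus equals $\sum_b\bar\omega_b\eta_b+O_P(K^{-11/10})$. This sum is centered, with variance $O(h^2/B)=O(K^{-11/5})$. ∎

### A.6 Proof of Corollary 4.8

(a) By Markov's inequality, the interval $T_n\pm Aw_n(k)$ has conditional probability at least $1-\alpha$, except on an event of probability at most
$$\alpha^{-1}\,\mathbb P\big(|T_n-\varepsilon(s_0)|>Aw_n(k)\big).$$
Theorem 4.7 gives the upper bound. Conversely, conditional coverage implies
$$(1-\alpha)\,\mathbb P\big(|C_n^*|\le cw_n(k)\big)\le\mathbb P\big(\varepsilon(s_0)\in C_n^*,\ |C_n^*|\le cw_n(k)\big),$$
and Theorem 4.6 gives the lower bound.

(b) Given the field and the first half of the sample, the calibration errors and the test error are i.i.d. This gives validity.

By stationarity, the limiting tail bounds in Theorem 4.7 are the same at every interior site. By the reverse Fatou lemma, they hold at a uniform site. The expected fraction of calibration errors above $Aw_n(k)$ is therefore arbitrarily small for large $A$ and $n$. By Markov's inequality, this fraction is below $\alpha/2$ with high probability. On that event, for large $n$, the conformal quantile is at most $Aw_n(k)$. ∎

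### A.7 Proof of Proposition 4.9

On the event in question, at least $(1-\alpha)/M_n$ residuals lie within $w$ of $\varepsilon(s_0)$. The spectral lower bound gives $\operatorname{Var}(\varepsilon(s)-\varepsilon(s_0))\gtrsim|s-s_0|^2$ on the unit square. The expected number of such residuals is therefore at most
$$Cnw\int_{[0,1]^2}|s-s_0|^{-1}\,ds\lesssim nw.$$
Markov's inequality completes the proof. ∎
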